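# A Short Proof of the Deficiency Bounds for Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—How much information survives when n independent observations are replaced by m values drawn from them with replacement? Wiklund showed that the Le Cam deficiency of the resample is at least that of a subsample of random size, with equality for continuous experiments. He also showed that, for experiments of parametric type, the latter deficiency has the order of the expected fraction of observations never drawn. We give short proofs of both theorems in full generality. The first comes from listing the drawn indices in order of appearance. The second comes from emptying one urn in the occupancy scheme, with no division into cases and no distributional approximation. The argument improves the constant and extends to concave rates.

**Keywords:** deficiency, resampling, Bayes risk, occupancy, size bias coupling.

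**2020 Mathematics Subject Classification:** 62B15, 60C05.

## 1. INTRODUCTION

A resample drawn with replacement usually omits part of the data, and a procedure that sees only the resample cannot use the omitted part. It is natural to guess that the price is proportional to the fraction omitted. Wiklund [14] turned this guess into a theorem, and the purpose of this note is to prove it more simply.

Let $\mathcal E^{\otimes n}$ consist of n independent observations from an experiment $\mathcal E$. Let $\mathsf R\mathcal E^{\otimes n}$ consist of m values resampled from them. The price is measured by Le Cam's deficiency $\delta(\mathsf R\mathcal E^{\otimes n},\mathcal E^{\otimes n})$ [6], the largest increase in Bayes risk that resampling causes in a problem with losses in $[0,1]$.

Wiklund's result has two parts. Theorem 9 of [14] reduces resampling to subsampling with a random sample size. Theorem 11 shows that the deficiency of the subsample has order $(1-1/n)^m$ whenever dropping l observations out of n costs an amount of order $l/n$. This hypothesis comes from work on the value of additional observations by Torgersen [12], Le Cam [7], Helgeland [5] and Mammen [10].

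The main difficulty is the lower bound in the second part, which must be uniform in m and n. The proof in [14], the only earlier one known to us, treats three ranges of $(1-1/n)^m$ separately. One uses a Bonferroni inequality and another uses an independent copy of the occupancy count. The remaining range uses Soon's Chen–Stein binomial approximation [11] and the binomial tail inequality of Greenberg and Mohri [4]. We replace all of this by one estimate, proved in a few lines. If L is the number of observations missed, then

$$\mathbb P(L<l)\le \frac{l}{\mathbb E L+1},\qquad l=1,2,\dots$$

The first part also becomes shorter. In [14] the resampling map is factored into a uniform surjection and a uniform injection, whose joint law must then be verified. For independent and identically distributed data, the laws of the factors need never be identified.

Several ideas are borrowed. From [14] we keep the comparison with subsampling, the deletion of duplicates, the extra uniform coordinate and the intermediate inequality (8). We prove (8) by averaging Bayes risks over the sample size, a standard device that also appears in [15, Lemma 3]. Rethrowing the balls of one urn is a classical coupling in Poisson approximation; see [2, Chapter 6] or [9, Section 3.3]. The use of bounded size bias couplings for tail bounds is due to Ghosh and Goldstein [3].

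The closest predecessor of the estimate above is Lemma 2.1 of Arratia and Baxendale [1], which gives $(\mathbb EL)\,\mathbb P(L<l)\le l\,\mathbb P(L\le l)$. We follow their argument, but use the integrality of L to obtain the denominator $\mathbb EL+1$. The extra unit keeps the bound useful when $\mathbb EL\le1$, so that one argument covers every m and n.

Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 contain the proofs, which rely on no result of [14]. Section 6 discusses other rates.

## 2. NOTATION AND CONVENTIONS

All experiments being compared have the same parameter set $\Theta$. A *decision problem* D consists of a finitely supported prior $\pi$ on $\Theta$, a finite action set A and a loss $w\colon\Theta\times A\to[0,1]$. Its minimum Bayes risk in $\mathcal E=(X,P_\theta;\theta\in\Theta)$ is

$$r_D(\mathcal E)=\int\min_{a\in A}\sum_\theta \pi_\theta\, w(\theta,a)\frac{dP_\theta}{d\lambda}\,d\lambda. \tag{1}$$

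The sum runs over the support of $\pi$, and $\lambda$ is any finite measure dominating the $P_\theta$ that occur. We use the standard Bayes risk form of the deficiency (see [8, Chapter 2] or [13, Chapter 6]):

$$\delta(\mathcal E,\mathcal F)=\sup_D\,\bigl(r_D(\mathcal E)-r_D(\mathcal F)\bigr). \tag{2}$$

As in [14], the deficiency and the total variation distance $\|\cdot\|$ take values in $[0,1]$. Two experiments are *equivalent*, $\mathcal E\sim\mathcal F$, if both deficiencies vanish, that is, if all their minimum Bayes risks agree.

We recall three elementary facts.

**(a)** Applying a Markov kernel to an experiment cannot decrease $r_D$, since the kernel can be made part of a randomized decision rule.

**(b)** Let $\bigoplus_k\upsilon_k\mathcal E_k$ be the experiment in which k is drawn with probability $\upsilon_k$, is revealed, and $\mathcal E_k$ is then performed. Splitting the integral (1) gives $r_D(\bigoplus_k\upsilon_k\mathcal E_k)=\sum_k\upsilon_k r_D(\mathcal E_k)$.

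**(c)** If $\mathcal E\sim\mathcal F$, then $\mathcal E^{\otimes k}\sim\mathcal F^{\otimes k}$. Indeed, by (1) and Fubini's theorem, $r_D(\mathcal E\otimes\mathcal G)$ is the expected minimum Bayes risk of $\mathcal E$ under the posterior obtained from $\mathcal G$. The factors can therefore be replaced one at a time.

A measurable space X is *countably separating* if countably many measurable sets $B_j$ separate its points. Its diagonal is then measurable, being the complement of $\bigcup_j\bigl((B_j\times B_j^c)\cup(B_j^c\times B_j)\bigr)$, and hence so are its singletons. An experiment on such a space is *continuous* if $P_\theta(\{x\})=0$ for all $\theta$ and x. Non-atomic experiments are continuous, because a singleton of positive mass is an atom.

Fix positive integers m and n, and let f be a uniformly random map $\{1,\dots,m\}\to\{1,\dots,n\}$. We view f as throwing m balls into n urns. Let $\kappa$ be the number of occupied urns and $L=n-\kappa$ the number of empty ones. Put

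$$\upsilon_k=\mathbb P(\kappa=k),\qquad E_{n,m}=(1-1/n)^m,\qquad \mu=\mathbb EL=nE_{n,m}.$$

The *resampling kernel* $\mathsf R$ sends $(x_1,\dots,x_n)$ to $(x_{f(1)},\dots,x_{f(m)})$. The *subsampling kernel* $\mathsf S$ picks k with probability $\upsilon_k$ and returns k coordinates drawn uniformly without replacement. In [14] these are written $\mathsf R_{m,n,X}$ and $\mathsf S_{\upsilon,n,X}$. Any k different coordinates of a vector with law $P_\theta^{\otimes n}$ have law $P_\theta^{\otimes k}$, so

$$\mathsf S\mathcal E^{\otimes n}=\bigoplus_k\upsilon_k\,\mathcal E^{\otimes k}. \tag{3}$$

## 3. MAIN RESULTS AND EXAMPLES

The first statement is Theorem 9 of [14].

**Theorem 1.** *For every experiment $\mathcal E$ on a measurable space X,*

$$\delta(\mathsf R\mathcal E^{\otimes n},\mathcal E^{\otimes n})\ge\delta(\mathsf S\mathcal E^{\otimes n},\mathcal E^{\otimes n}). \tag{4}$$

*If X is countably separating, then the following also hold.*

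1. *There is equality in (4) whenever $\mathcal E$ is continuous or non-atomic.*
2. *The right-hand side is the minimum of $\delta(\mathsf R\mathcal F^{\otimes n},\mathcal F^{\otimes n})$ over all $\mathcal F\sim\mathcal E$. It is thus the best lower bound depending only on the equivalence class of $\mathcal E$.*

The second is Theorem 11 of [14]. The hypothesis is needed only for the given n, and the constant $c_0/4$ replaces the value $c_0/20$ given there.

**Theorem 2.** *Let $\mathcal E$ be any experiment, and let $C_0\ge c_0>0$ satisfy*

$$c_0\,l/n\le\delta(\mathcal E^{\otimes (n-l)},\mathcal E^{\otimes n})\le C_0\,l/n,\qquad 0\le l<n. \tag{5}$$

*Then, for every m,*

$$\frac{c_0}{4}\,E_{n,m}\le\delta(\mathsf S\mathcal E^{\otimes n},\mathcal E^{\otimes n})\le C_0\,E_{n,m}. \tag{6}$$

Together the theorems recover the examples of [14, Corollary 12].

**Corollary 3.** *Let $\mathcal E$ be either $(\mathrm N(\theta,\sigma^2);\theta\in\mathbb R)$ with $\sigma>0$ known, or $(\mathrm{Unif}(0,\theta);\theta>0)$. Then*

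$$\frac{E_{n,m}}{4\sqrt{2\pi e}}\le\delta(\mathsf R\mathcal E^{\otimes n},\mathcal E^{\otimes n})\le E_{n,m}.$$

*In particular, along sequences with $n_i\ge2$ and $m_i=a_in_i$, the deficiency tends to zero exactly when $a_i\to\infty$.*

## 4. RESAMPLING AND SUBSAMPLING

This section proves Theorem 1. A resample is determined by the list of observations drawn and the pattern in which they are repeated. Given the length of the list, the pattern is independent noise.

*Proof of Theorem 1.* Let $\xi=(\xi_1,\dots,\xi_n)$ have law $P_\theta^{\otimes n}$ and be independent of f. List the distinct values of f as $i_1,\dots,i_\kappa$ in order of first appearance, and define the pattern g by $f(j)=i_{g(j)}$. Put $\eta=(\xi_{i_1},\dots,\xi_{i_\kappa})$. The resample is then

$$(\xi_{f(1)},\dots,\xi_{f(m)})=(\eta_{g(1)},\dots,\eta_{g(m)}).$$

Given f, the vector $\eta$ has law $P_\theta^{\otimes\kappa}$. Hence, given $\kappa=k$, it has law $P_\theta^{\otimes k}$ and is independent of g. By (3), $\eta$ is an observation from $\mathsf S\mathcal E^{\otimes n}$. Moreover, the resample can be simulated from $\eta$ without knowing $\theta$: read off the length k, draw g from its conditional law given $\kappa=k$, and return $(\eta_{g(1)},\dots,\eta_{g(m)})$. For each k this is a finite mixture of coordinate maps, so it is a Markov kernel. Now (a) and (2) give (4).

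Suppose that X is countably separating and $\mathcal E$ is continuous. For $i\ne j$, Fubini's theorem gives

$$\mathbb P(\xi_i=\xi_j)=\int P_\theta(\{x\})\,P_\theta(dx)=0.$$

Keeping only the first occurrence of each value in the resample therefore returns $\eta$ almost surely. This operation is measurable: the pattern of equal coordinates splits $X^{\otimes m}$ into finitely many measurable sets, and on each of them the operation is a fixed projection. Thus (a) applies in both directions, $\mathsf R\mathcal E^{\otimes n}\sim\mathsf S\mathcal E^{\otimes n}$, and statement 1 follows.

For statement 2, note that by (3), (b) and (c) the right-hand side of (4) is the same for all $\mathcal F\sim\mathcal E$. It remains to find one such $\mathcal F$ for which (4) is an equality. Take

$$\mathcal F=\bigl(X\otimes[0,1],\,P_\theta\otimes\mathrm{Unif}(0,1);\ \theta\in\Theta\bigr).$$

Adding and discarding the uniform coordinate are Markov kernels, so $\mathcal F\sim\mathcal E$. The sets $B_j\times[0,1]$ and $X\times[0,q]$, with $q\in[0,1]$ rational, separate points. Since $\mathcal F$ is continuous, statement 1 applies to it. □

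## 5. BOUNDS IN THE PARAMETRIC CASE

For Theorem 2 we need one fact about the number of empty urns.

**Lemma 4.** *If $n\ge2$ and $l=\lceil\mu/2\rceil$, then $1\le l<n$ and $l\,\mathbb P(L\ge l)\ge\mu/4$.*

*Proof.* The first claim holds because $0<\mu\le n-1$.

Let $A_i$ be the event that urn i is empty. After throwing the balls, rethrow those in urn i independently and uniformly into the other urns. The balls are now independent and uniform on those $n-1$ urns, which is their conditional law given $A_i$. No urn other than i has lost a ball, so at most $L+1$ urns are empty. Consequently

$$\mathbb P(L<l)\le\mathbb P(L\le l\mid A_i).$$

Multiplying by $\mathbb P(A_i)$ and summing over i gives

$$\mu\,\mathbb P(L<l)\le\mathbb E\bigl(L\,\mathbf 1_{L\le l}\bigr)\le l-\mathbb P(L<l), \tag{7}$$

where the last step uses the pointwise bound $L\,\mathbf 1_{L\le l}+\mathbf 1_{L<l}\le l$. Hence $\mathbb P(L<l)\le l/(\mu+1)$. Both l and $\mu+1-l$ are at least $\mu/2$, so

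$$l\,\mathbb P(L\ge l)\ge\frac{l(\mu+1-l)}{\mu+1}=\Bigl(\frac1l+\frac1{\mu+1-l}\Bigr)^{-1}\ge\frac\mu4.\qquad\square$$

From now on write $d(l)=\delta(\mathcal E^{\otimes(n-l)},\mathcal E^{\otimes n})$ and $\Delta=\delta(\mathsf S\mathcal E^{\otimes n},\mathcal E^{\otimes n})$.

*Proof of Theorem 2.* If $n=1$, all terms of (6) vanish, so assume $n\ge2$. For a decision problem D and $0\le l<n$, let

$$G_D(l)=r_D(\mathcal E^{\otimes(n-l)})-r_D(\mathcal E^{\otimes n}).$$

By (2), (3) and (b), we have $d(l)=\sup_DG_D(l)$ and $\Delta=\sup_D\mathbb E\,G_D(L)$. By (a), the function $G_D$ is nonnegative and nondecreasing. Therefore

$$G_D(l)\,\mathbb P(L\ge l)\le\mathbb E\,G_D(L)\le\mathbb E\,d(L),$$

and taking the supremum over D yields

$$d(l)\,\mathbb P(L\ge l)\le\Delta\le\mathbb E\,d(L). \tag{8}$$

By (5), the right-hand side is at most $C_0\mu/n$. By (5) and Lemma 4, the left-hand side is at least $c_0\mu/(4n)$ when $l=\lceil\mu/2\rceil$. Since $\mu/n=E_{n,m}$, this is (6). □

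This completes the proof of the two theorems. For the examples we use, as [14] does, Torgersen's formulas [12, pp. 1393–1394]. For $0<l<n$ and $k=n-l$ they read

$$d(l)=\|\mathrm N(0,1/n)-\mathrm N(0,1/k)\|\qquad\text{and}\qquad d(l)=(1+l/k)^{-k/l}\,\frac ln$$

in the normal and uniform cases, respectively.

*Proof of Corollary 3.* Both experiments are continuous and live on $\mathbb R$. By Theorems 1 and 2, it suffices to check (5) with $c_0=1/\sqrt{2\pi e}$ and $C_0=1$. In the uniform case this follows from $c_0<e^{-1}\le(1+l/k)^{-k/l}\le1$.

In the normal case let $s=\sqrt{k/n}$, so that $l/n=1-s^2$, and let $\varphi$ be the standard normal density. After rescaling, $d(l)$ is the total variation distance between the densities $\varphi(t)$ and $s\varphi(st)$. Since $s\varphi(st)\ge s\varphi(t)$, we have $d(l)\le1-s\le l/n$. Comparing the masses of $[-1,1]$ gives

$$d(l)\ge2\int_s^1\varphi(t)\,dt\ge2(1-s)\varphi(1)\ge c_0\,l/n.$$

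The last assertion follows from $4^{-a}\le(1-1/n)^{an}\le e^{-a}$ for $n\ge2$. □

## 6. CONCLUDING REMARKS

Section 6 of [14] asks what happens for rates other than $l/n$. The same proof handles all concave rates. Let $\psi\colon[0,n]\to[0,\infty)$ be concave with $\psi(0)=0$, and suppose that $c\,\psi(l)\le d(l)\le C\psi(l)$ for the integers $0\le l<n$. Only integer arguments enter this hypothesis, so we may and do take $\psi$ linear on $[0,1]$. Then

$$\frac c4\,\psi(\mu)\le\Delta\le C\,\psi(\mu).$$

The upper bound follows from (8) and Jensen's inequality. For the lower bound, let $n\ge2$ and $l=\lceil\mu/2\rceil\le\max(1,\mu)$. The ratio $\psi(t)/t$ is nonincreasing and is constant on $(0,1]$, so $\psi(l)/l\ge\psi(\mu)/\mu$. Now apply (8) and Lemma 4. The choice $\psi(t)=t/n$ is Theorem 2, while $\psi(t)=\min(t,1)$ covers experiments in which every observation is indispensable.

Inequality (8) is Proposition 10 of [14], and the direct proof also repairs a step in its original derivation. That derivation rests on [14, Lemma 19], which asserts that $\delta(\alpha\mathcal E\oplus(1-\alpha)\mathcal F',\mathcal F)=\alpha\,\delta(\mathcal E,\mathcal F)$ whenever $\mathcal F'$ is more informative than $\mathcal F$. This is too general. Take $\Theta=\{0,1\}$, $\alpha=1/2$, $\mathcal E$ uninformative, $\mathcal F'$ fully informative and $\mathcal F=\frac12\mathcal E\oplus\frac12\mathcal F'$. The left-hand side is zero, whereas testing under the uniform prior gives $\delta(\mathcal E,\mathcal F)\ge1/4$. The identity does hold for $\mathcal F'=\mathcal F$, by (2) and (b). As the proofs above show, the main theorems of [14] are unaffected.
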